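# Tight Asymptotics of Order Statistics of Every Rank, in Expectation and Almost Surely

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the $\ell$-th maximum of $n$ i.i.d. non-negative samples grow when their distribution has finite expectation? Correa, Mallmann-Trenn and Romero settled this for the expected value at a fixed rank $\ell\ge2$: a non-decreasing rate $h(n)$ is achievable exactly when $\sum_n h(n)/n^2<\infty$. They left open growing ranks and higher moments.

We give a necessary and sufficient condition for all ranks simultaneously, for every moment assumption on the distribution and every moment of the order statistics. Along a regularly growing rank $\ell_n$, under a finite $p$-th moment, it reads $\sum_n \ell_n h(n)^p/n^2<\infty$. We also determine the least mean needed to achieve a given rate. Our bounds have optimal constants at each fixed rank and are asymptotically exact at large ranks.

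Finally, we characterize the rates achievable almost surely. A second condition appears, which is the finiteness of a Shannon entropy. At a fixed rank, the rate $n/(\log n\,(\log\log n)^b)$ is achievable almost surely if and only if $b>2$, although $b>1$ suffices in expectation. Along regularly growing ranks, the two notions agree exactly when $\ell_n=\Omega(\log\log n)$.

## 1 Introduction

A basic question about a large sample is how much a moment assumption limits its top values. Let $X,X_1,X_2,\dots$ be i.i.d. non-negative random variables with distribution $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$ samples. For $1\le\ell\le n$ and $q>0$, write

$$Z_\ell(n)=X_{n-\ell+1:n},\qquad M_\ell^F(n)=\mathbb E[Z_\ell(n)],\qquad M_{\ell,q}^F(n)=\big(\mathbb E[Z_\ell(n)^q]\big)^{1/q}.$$

We call $\ell$ the *rank*. The distribution may depend on neither $n$ nor $\ell$.

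Suppose that $\mathbb E[X]<\infty$. Downey [4] proved that $M_1^F(n)=o(n)$, and Correa and Romero [3] showed that every sublinear rate is achieved by some $F$. Correa, Mallmann-Trenn and Romero [2, Theorem 2] found that the other fixed ranks behave differently. For fixed $\ell\ge2$ and non-decreasing $h$, some $F$ with finite expectation has $M_\ell^F(n)=\Omega(h(n))$ if and only if

$$\sum_n \frac{h(n)}{n^2}<\infty. \tag{1}$$

Their estimates lose a factor of order $\ell!$. They ask what happens when $\ell\to\infty$ with $\ell=o(n)$, and what can be said about higher moments of $Z_\ell(n)$. Under a finite $p$-th moment they give a necessary condition [2, Corollary 1].

We answer both questions with one criterion, which allows an arbitrary lower bound to be prescribed for every pair $(\ell,n)$. We then solve the same problem with $Z_\ell(n)$ itself in place of its expectation. At a fixed rank, now including $\ell=1$, condition (1) is replaced by

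$$\sum_n \frac{h(n)}{n^2}\log\Big(2+\frac{n}{h(n)}\Big)<\infty. \tag{2}$$

For example, the rate $n/(\log n\,(\log\log n)^{1.01})$ is achievable in expectation by [2]. Yet under every distribution with finite expectation, even the maximum almost surely falls below each positive multiple of this rate infinitely often.

### 1.1 Additional Related Work

For a single pair $(\ell,n)$, Papadatos [13, 14] found the best upper bounds on the moments of $Z_\ell(n)$ in terms of the mean. He also showed that a finite mean controls these moments up to order $\ell$ and no further. Gribkova [5] proved moment bounds that are uniform in the rank. For upper order statistics with $\ell\ge q/p$, they give $M_{\ell,q}^F(n)=O((n/\ell)^{1/p})$ under a finite $p$-th moment. The extremal distributions for such bounds change with $(\ell,n)$, whereas we ask one distribution to serve all pairs.

The almost sure minimal growth of the maximum under a *given* $F$ is classical. Robbins and Siegmund [15] and Klass [11, 12] obtained series tests for it, and Wang [17] treated every fixed rank. Kiefer [10] studied growing ranks, where the strong laws change at ranks of order $\log\log n$. For smooth rates, these results suggest the factor $\log\log n$ that separates (1) from (2). We solve the extremal problem over all $F$, for arbitrary rates and all ranks at once, with non-asymptotic bounds. Our proofs do not use these tests.

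#### Applications

1. **Multi-unit auctions.** If $k$ identical items are sold to $n$ unit-demand bidders at the highest losing value, the revenue is $kZ_{k+1}(n)$. Our results identify the revenue growth compatible with a finite mean when supply grows with the market.
2. **Trimming and clipping.** Robust procedures often clip data at the $\ell_n$-th largest observation, with $\ell_n\to\infty$. Our criteria say which growth rates this threshold can sustain under a moment assumption, both on average and along one data stream.

### 1.2 Overview of our Results

Section 2 associates an integral $I(g)$ with any array $g$ of prescribed lower bounds, and describes the distributions used in our constructions. Section 3 contains the main estimates: a maximal inequality over all ranks, and matching entropy bounds for sample paths.

Section 4 states the characterizations.

- Theorem 2 decides which arrays are achievable by $M_{\ell,q}^F(n)$ when $\mathbb E[X^p]<\infty$, for all $p,q>0$. It contains [2, Theorem 2] and the results of [3, 4] quoted above.
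- Theorem 3 determines the least possible mean. It also shows that pairwise independence is enough for the criterion in expectation.
- Theorem 4 decides which arrays are achievable almost surely.

Section 5 works out explicit thresholds. All proofs are in Appendix A, and logarithms are natural unless indicated otherwise.

## 2 Reducing to Layered Distributions

**Definition 1.** A *target* is an array $g=(g_\ell(n))_{1\le \ell\le n<\infty}$ of non-negative reals, not all zero. With $\sup\emptyset=0$, set

$$s(x)=\sup\{\ell/n: g_\ell(n)>x\},\qquad I(g)=\int_0^\infty s(x)\,dx .$$

No monotonicity is assumed. A bound along a single rank sequence is encoded by setting all other entries to zero. By Tonelli's theorem,

$$I(g)=\int_0^1\sup\{g_\ell(n):\ell/n\ge t\}\,dt. \tag{3}$$

Finiteness of $I(g)$ is unaffected by scaling $g$ or changing finitely many entries.

For the $\ell$-th maximum to exceed $x$, a fraction $\ell/n$ of the samples must do so. Thus $s(x)$ is the tail probability that the target asks for at height $x$. The escalator distributions of [2] fix the tail probabilities $1/k$ and choose the heights. We instead choose a probability for each height.

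Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$. For an integrable function $u:[0,\infty)\to[0,\infty)$, the *layered distribution* with profile $u$ is the law of $Q_u(U)$, where

$$Q_u(v)=\int_0^\infty \mathbf 1[v\le u(x)]\,dx .$$

**Proposition 1** (Proof in Appendix A.1). *If $X_i=Q_u(U_i)$, then*

$$\mathbb E[X]\le\int_0^\infty u(x)\,dx,\qquad Z_\ell(n)=\int_0^\infty\mathbf 1[U_{\ell:n}\le u(x)]\,dx .$$

*If $I(g)<\infty$ and $u=s$, then $\mathbb P[Z_\ell(n)\ge g_\ell(n)]\ge1/2$ for every pair $(\ell,n)$.*

A *rank sequence* is a sequence of integers with $1\le\ell_n\le n$. We put $\sigma_n=\sup_{m\ge n}\ell_m/m$. We call the sequence *regular* if it is non-decreasing and there are $C<\infty$ and $\alpha\in[0,1)$ such that $\ell_m\le C(m/n)^\alpha\ell_n$ for all $m\ge n$. A fixed rank $\ell$ corresponds to the regular sequence $\min(\ell,n)$.

**Proposition 2** (Proof in Appendix A.2). *Let $h\ge0$ be non-decreasing and let $\ell_n=o(n)$. If $g_{\ell_n}(n)=h(n)$ and all other entries of $g$ vanish, then*

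$$I(g)=\sum_{n\ge1}h(n)(\sigma_n-\sigma_{n+1}).$$

*For a regular rank sequence, $I(g)=\Theta\big(\sum_n \ell_nh(n)/n^2\big)$.*

## 3 Asymptotic Behavior Across Ranks

### 3.1 Moments

**Theorem 1** (Proof in Appendix A.3). *Let $F$ be any distribution on $[0,\infty)$.*

*(a) For every $\ell\ge2$,*

$$\sum_{n\ge\ell}\frac{\ell-1}{n(n-1)}\,M_\ell^F(n)=\mathbb E[X].$$

*(b) For every $r>0$ and every integer $L>r$,*

$$\int_0^1\sup\{M_{\ell,r}^F(n):\ell\ge L,\ \ell/n\ge t\}\,dt\le C\,\mathbb E[X],$$

*where each of the following constants is valid in the stated range:*

- *$C=1+3\sqrt a/(a-1)$ with $a=L/r$, if $r\ge1$;*
- *$C=(1-r)^{-1/r}$, if $r<1$;*
- *$C=2\sqrt2$, if $r=1$, even when the samples are only pairwise independent.*

Part (a) is Haldane's unbiased estimator for inverse binomial sampling [6], integrated over all heights. It is an exact form of the averaging over $n$ used in [2]. In part (b) the supremum is inside the integral, which lets us treat all ranks together.

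The restriction $L>r$ cannot be removed, because the remaining ranks obey a different law.

**Proposition 3** (Proof in Appendix A.4). *Fix $\ell\ge1$, $p>0$ and $q\ge p\ell$, and let $h\ge0$. There is an $F$ with $\mathbb E[X^p]<\infty$ and $h(n)\le M_{\ell,q}^F(n)<\infty$ for all $n\ge\ell$ if and only if $h(n)=o(n^{\ell/q})$. When $q=p\ell$, the finiteness of $M_{\ell,q}^F(n)$ follows from $\mathbb E[X^p]<\infty$.*

### 3.2 Sample Paths

Proposition 1 meets each requirement separately with probability at least $1/2$. The extra cost of meeting all of them on one sample path depends on how the growth of the target is spread over dyadic scales.

**Definition 2.** For a target $g$, let $G(n)=\max\{g_\ell(m):\ell\le m\le n\}$ and $G(0)=0$. For $j\ge0$, let $D_j=\{2^j,\dots,2^{j+1}-1\}$, and set

$$\beta_j=\sum_{n\in D_j}\frac{G(n)-G(n-1)}{n},\qquad B=\sum_{j\ge0}\beta_j,\qquad H(g)=\sum_{j:\,\beta_j>0}\beta_j\log\frac{B}{\beta_j}.$$

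If $B=\infty$, we put $H(g)=\infty$.

Thus $H(g)$ is $B$ times the Shannon entropy of the probability vector $(\beta_j/B)_j$. For $0\le x<\sup_nG(n)$, let $m(x)=\min\{n:G(n)>x\}$. Some entry with $n=m(x)$ exceeds $x$, so

$$s(x)\ge\frac1{m(x)},\qquad \beta_j=\int_{\{x:\,m(x)\in D_j\}}\frac{dx}{m(x)},\qquad B\le I(g). \tag{4}$$

Let $\mathcal E_g$ be the event that $Z_\ell(n)\ge g_\ell(n)$ for all pairs $(\ell,n)$.

**Lemma 4** (Proof in Appendix A.5). *Suppose that $\mathbb E[X]<\infty$ and $\mathbb P[\mathcal E_g]\ge\rho>0$. Then $I(g)\le\mathbb E[X]/\rho$, and for every integer $R\ge1$,*

$$H(g)\le\Big(1+\frac1R\Big)\mathbb E[X]+B\log\frac{9R}{\rho}.$$

**Lemma 5** (Proof in Appendix A.6). *Suppose that $I(g)$ and $H(g)$ are finite. For every $\delta\in(0,1)$ and every integer $R\ge1$, there is a layered distribution with $\mathbb P[\mathcal E_g]\ge1-\delta$ and*

$$\mathbb E[X]\le\Big(1+\frac1R\Big)^2\Big(H(g)+B\log\frac1\delta+3I(g)\log(4R)\Big).$$

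To see why an entropy appears, consider the maximum. Giving the layers of scale $j$ probability about $\lambda_j2^{-j}$ costs about $\beta_j\lambda_j$ in mean, and leaves a failure probability exponentially small in $\lambda_j$. The minimum of $\sum_j\beta_j\lambda_j$ subject to $\sum_je^{-\lambda_j}\le1$ is $H(g)$. Lemma 4 shows that the dependence between scales cannot reduce this cost to leading order. Lemma 5 shows that it is paid only once, however many ranks are involved.

## 4 Main Results

### 4.1 Growth in Expectation

**Theorem 2** (Proof in Appendix A.7). *Let $p,q>0$ and let $g$ be any target. There is a distribution $F$ with $\mathbb E[X^p]<\infty$ and*

$$M_{\ell,q}^F(n)\ge g_\ell(n)\quad\text{for all }1\le\ell\le n$$

*if and only if both of the following hold:*

1. *$\displaystyle\int_0^1\sup\{g_\ell(n)^p:\ell>q/p,\ \ell/n\ge t\}\,dt<\infty$;*
2. *if $q/p$ is an integer, then $g_{q/p}(n)=o(n^{1/p})$.*

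Ranks below $q/p$ impose no condition, since their $q$-th moments can be infinite. Proposition 3 covers a fixed rank of this kind when finiteness is required. The contrast in [2] between the first and second maximum is the case $q/p=1$ of a transition that occurs at rank $q/p$.

Combining Theorem 2 with Proposition 2 settles the intermediate regime.

**Corollary 1.** *Let $h\ge0$ be non-decreasing, and let $\ell_n=o(n)$ with $\ell_n>q/p$ for all large $n$. Some $F$ with $\mathbb E[X^p]<\infty$ has $M_{\ell_n,q}^F(n)=\Omega(h(n))$ if and only if*

$$\sum_nh(n)^p(\sigma_n-\sigma_{n+1})<\infty.$$

*For a regular rank sequence, this is equivalent to $\sum_n\ell_nh(n)^p/n^2<\infty$.*

We next make the case $p=q=1$ quantitative. Let $\mu(g)$ be the infimum of $\mathbb E[X]$ over all $F$ with $M_\ell^F(n)\ge g_\ell(n)$ for all pairs, where $\inf\emptyset=\infty$. For $\ell\ge2$, define

$$c_\ell=\min_{\lambda>0}\frac{\lambda}{\mathbb P[\mathrm{Poisson}(\lambda)\ge\ell]},$$

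so that $c_2\approx3.351$.

**Theorem 3** (Proof in Appendix A.8). *Suppose that $g$ vanishes at all ranks below $L$, where $L\ge2$.*

*(a) We have $I(g)/(2\sqrt2)\le\mu(g)\le2I(g)$.*

*(b) For a universal constant $C$,*

$$\Big(1+\frac{3\sqrt L}{L-1}\Big)^{-1}I(g)\le\mu(g)\le\Big(1+C\sqrt{\frac{\log L}{L}}\Big)I(g).$$

*(c) If $g$ is supported on one rank $\ell\ge2$ and $h=g_\ell$ is non-decreasing, then*

$$(\ell-1)\sum_{n\ge\ell}\frac{h(n)}{n(n-1)}\le\mu(g)\le c_\ell\sum_{n\ge\ell}\frac{h(n)}{n(n-1)}.$$

*Both constants are optimal for every $\ell$.*

*(d) The lower bound in (a) remains valid for pairwise independent samples with a common distribution. Conversely, if $I(g)<\infty$, there is an $F$ with mean at most $4I(g)$ such that $\mathbb E[Z_\ell(n)]\ge g_\ell(n)$ for all pairs and for every pairwise independent sequence with marginal $F$.*

Some independence is needed. If each sample appears twice, the second maximum is at least the maximum of $\lfloor n/2\rfloor$ independent samples, so it achieves every sublinear rate by [3].

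### 4.2 Almost Sure Growth

Let $\nu(g)$ be the infimum of $\mathbb E[X]$ over all $F$ with $\mathbb P[\mathcal E_g]\ge1/2$.

**Theorem 4** (Proof in Appendix A.9). *For every target $g$, the following are equivalent.*

1. *For some $F$ with finite expectation, almost surely there is an $n_0$ such that $Z_\ell(n)\ge g_\ell(n)$ for all $n\ge n_0$ and all $\ell\le n$.*
2. *For some $F$ with finite expectation, with positive probability there are $c>0$ and $n_0$ such that $Z_\ell(n)\ge c\,g_\ell(n)$ for all $n\ge n_0$ and all $\ell\le n$.*
3. *We have*
$$I(g)<\infty\qquad\text{and}\qquad\sum_{n:\,G(n)>0}\frac{G(n)}{n^2}\log\Big(2+\frac n{G(n)}\Big)<\infty .$$

*Moreover, writing $I=I(g)$ and $H=H(g)$,*

$$\frac{I+H}{10}\le\nu(g)\le20\,(I+H).$$

*When these quantities are finite, $|\nu(g)-H|\le C\,I\log(2+H/I)$ for a universal constant $C$.*

In particular, $\nu(g)/H(g)\to1$ as $H(g)/I(g)\to\infty$, so the entropy enters with leading constant exactly one.

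**Corollary 2** (Proof in Appendix A.10). *Let $(\ell_n)$ be regular and let $h>0$ be non-decreasing. Some $F$ with finite expectation has $Z_{\ell_n}(n)\ge h(n)$ for all large $n$, almost surely, if and only if*

$$\sum_n\frac{h(n)}{n^2}\Big(\ell_n+\log\Big(2+\frac n{h(n)}\Big)\Big)<\infty. \tag{5}$$

*If (5) fails, then $\liminf_nZ_{\ell_n}(n)/h(n)=0$ almost surely for every $F$ with finite expectation. Condition (5) is equivalent to $\sum_n\ell_nh(n)/n^2<\infty$ for every such $h$ if and only if $\ell_n=\Omega(\log\log n)$.*

Order statistics commute with increasing maps, so other tail assumptions are covered as well.

**Corollary 3** (Proof in Appendix A.10). *Let $\Phi$ be an increasing bijection of $[0,\infty)$.*

*(a) Some $F$ with $\mathbb E[\Phi(X)]<\infty$ has the almost sure property in Theorem 4(1) if and only if the target $\Phi(g)$ satisfies Theorem 4(3).*

*(b) Suppose that $\Phi$ is convex and $g_1\equiv0$. There are $F$ and $c>0$ with $\mathbb E[\Phi(X)]<\infty$ and $M_\ell^F(n)\ge c\,g_\ell(n)$ for all pairs if and only if $I(\Phi(c'g))<\infty$ for some $c'>0$.*

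## 5 Examples

The table lists the exact range of the exponent $b$ for which a rate is achievable under a finite mean. Ranks and rates are specified for large $n$. Each entry follows from Theorems 2 and 4, Proposition 2 and the integral test.

| Rank $\ell_n$ | Rate $h(n)$ | In expectation | Almost surely |
|---|---|---|---|
| $1$ | $\frac{n}{\log n\,(\log\log n)^b}$ | every $b$ (known [3]) | $b>2$ |
| fixed $\ell\ge2$ | $\frac{n}{\log n\,(\log\log n)^b}$ | $b>1$ (known [2]) | $b>2$ |
| $\lceil(\log\log n)^a\rceil$, $a>0$ | $\frac{n}{\log n\,(\log\log n)^b}$ | $b>1+a$ | $b>1+\max(a,1)$ |
| $\lceil n^a\rceil$, $0<a<1$ | $\frac{n^{1-a}}{\log n\,(\log\log n)^b}$ | $b>1$ | $b>1$ |
| $\lceil n/\log n\rceil$ | $\frac{\log n}{(\log\log n)^b}$ | $b>1$ | $b>1$ |

The logarithm in (2) cannot be replaced by $\log\log n$. Let $n_i=2^{2^i}$ for $i\ge1$, and let $h(n)=n_i/i^2$ for $n_i\le n<n_{i+1}$. The $i$-th block contributes $O(i^{-2}\log(2+i))$ to (2), so this rate is achievable almost surely. The same block contributes $\Omega(1/i)$ to $\sum_nh(n)(\log\log n)/n^2$, which therefore diverges.

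## 6 Conclusion and Future Work

Above the critical rank $q/p$, one integral decides which lower bounds on the moments of order statistics a single distribution can meet. Almost sure lower bounds require, in addition, a finite entropy. We do not know the optimal constants in Theorem 3(a) for targets that mix small and large ranks, or the exact value of $\nu(g)$ when $I(g)$ and $H(g)$ are comparable. Our almost sure results use full independence, and their analogue under pairwise independence remains to be found. We have also not addressed the question in [2] about the distribution of $X_{n:n}/X_{n-1:n}$.

## A Technical Appendix

We write $\bar F=1-F$. We repeatedly use that, for $0\le u\le1$,

$$\mathbb P[U_{\ell:n}\le u]=\mathbb P[\mathrm{Bin}(n,u)\ge\ell],\qquad \mathbb P[Z_\ell(n)>x]=\mathbb P[\mathrm{Bin}(n,\bar F(x))\ge\ell].$$

### A.1 Proof of Proposition 1

The function $Q_u$ is non-increasing, and it is finite because $Q_u(v)\le v^{-1}\int u$. Hence $Z_\ell(n)=Q_u(U_{\ell:n})$. Tonelli's theorem gives $\mathbb E[X]=\int\min(1,u)\le\int u$.

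For $x<g_\ell(n)$ we have $s(x)\ge\ell/n$. So when $u=s$, the event $U_{\ell:n}\le\ell/n$ implies $Z_\ell(n)\ge g_\ell(n)$. This event has probability $\mathbb P[\mathrm{Bin}(n,\ell/n)\ge\ell]\ge1/2$, since a binomial distribution with integer mean has that mean as its median [9]. $\square$

### A.2 Proof of Proposition 2

Set $h(0)=0$. For $h(n-1)\le x<h(n)$ we have $s(x)=\sigma_n$, so

$$I(g)=\sum_{n\ge1}\big(h(n)-h(n-1)\big)\sigma_n. \tag{6}$$

Since $\sigma_n\downarrow0$, we may substitute $\sigma_n=\sum_{m\ge n}(\sigma_m-\sigma_{m+1})$ and exchange the sums. This gives the first claim.

For a regular sequence, $\ell_n/n\le\sigma_n\le C\ell_n/n$, and

$$\frac{\ell_n}{n}\le\sum_{m\ge n}\frac{\ell_m}{m^2}\le C\ell_nn^{-\alpha}\sum_{m\ge n}m^{\alpha-2}=O\Big(\frac{\ell_n}n\Big).$$

Thus $\sigma_n=\Theta(\sum_{m\ge n}\ell_m/m^2)$, and the same exchange in (6) gives the second claim. $\square$

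### A.3 Proof of Theorem 1

**(a)** Fix $u\in(0,1]$. Let $T$ be the time of the $\ell$-th success in independent trials with success probability $u$. Then $\mathbb P[\mathrm{Bin}(n,u)\ge\ell]=\mathbb P[T\le n]$, and so

$$\sum_{n\ge\ell}\frac{\ell-1}{n(n-1)}\mathbb P[\mathrm{Bin}(n,u)\ge\ell]=\mathbb E\Big[\frac{\ell-1}{T-1}\Big]=u\sum_{k\ge\ell}\binom{k-2}{\ell-2}u^{\ell-1}(1-u)^{k-\ell}=u.$$

The last sum is the total mass of the time of the $(\ell-1)$-th success. The outer equality also holds for $u=0$. Put $u=\bar F(x)$ and integrate over $x$.

**(b)** First let $r\ge1$. Suppose that $K:[0,\infty)\to[0,1]$ is non-decreasing, $K(0)=0$, and

$$\mathbb P[Z_\ell(n)>x]\le K\big(n\bar F(x)/\ell\big)\qquad\text{for all }x\ge0\text{ and }n\ge\ell\ge L.$$

Apply Minkowski's integral inequality to $Z_\ell(n)=\int_0^\infty\mathbf 1[Z_\ell(n)>x]\,dx$. Whenever $\ell\ge L$ and $\ell/n\ge t$, it gives

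$$M_{\ell,r}^F(n)\le\int_0^\infty K\big(\bar F(x)/t\big)^{1/r}dx.$$

The right side does not involve $(\ell,n)$. Integrating over $t$ and substituting $v=\bar F(x)/t$ proves the inequality with

$$C=\int_0^\infty K(v)^{1/r}\,\frac{dv}{v^2}. \tag{7}$$

By Chernoff's bound, we may take $K(v)=(ve^{1-v})^L$ for $v\le1$ and $K(v)=1$ for $v>1$. With $a=L/r>1$, the integral (7) is at most

$$1+e^a\int_0^\infty v^{a-2}e^{-av}\,dv=1+\frac{e^a\,\Gamma(a+1)}{a^a(a-1)}\le1+\frac{3\sqrt a}{a-1}.$$

The last step uses Stirling's bound $\Gamma(a+1)\le\sqrt{2\pi a}\,(a/e)^ae^{1/(12a)}$.

Next let $r=1$, and assume only pairwise independence. If $N$ counts the $i\le n$ with $X_i>x$, then for $\ell\ge2$,

$$\mathbb P[N\ge\ell]\le\frac{\mathbb E[N(N-1)]}{\ell(\ell-1)}\le2\Big(\frac{n\bar F(x)}{\ell}\Big)^2 .$$

So we may take $K(v)=\min(1,2v^2)$, for which (7) equals $2\sqrt2$.

Finally let $r<1$. Put $Q(v)=\inf\{x\ge0:\bar F(x)\le v\}$, so that $Q(v)>x$ exactly when $v<\bar F(x)$, and $\int_0^1Q=\mathbb E[X]$. For $\ell/n\ge t$, Markov's inequality gives

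$$\mathbb P[Z_\ell(n)>x]\le\min\big(1,\bar F(x)/t\big)=\mathbb P[Q(tU)>x].$$

Hence $M_{\ell,r}^F(n)^r\le\int_0^1Q(tv)^r\,dv$. As in the usual proof of Hardy's inequality, Minkowski's inequality in $L^{1/r}(dt)$ gives

$$\Big(\int_0^1\Big(\int_0^1Q(tv)^rdv\Big)^{1/r}dt\Big)^r\le\int_0^1\Big(\int_0^1Q(tv)\,dt\Big)^rdv\le\int_0^1\Big(\frac{\mathbb E[X]}v\Big)^rdv=\frac{\mathbb E[X]^r}{1-r}.\qquad\square$$

### A.4 Proof of Proposition 3

Replacing $X$ and $h$ by their $(q/\ell)$-th powers, we may assume that $q=\ell$ and $p\le1$. Then

$$\frac{M_{\ell,\ell}^F(n)^\ell}{n^\ell}=\int_0^\infty\ell x^{\ell-1}\,\frac{\mathbb P[\mathrm{Bin}(n,\bar F(x))\ge\ell]}{n^\ell}\,dx .$$

The integrand tends to zero pointwise as $n\to\infty$. By a union bound it is at most $\ell x^{\ell-1}\bar F(x)^\ell$, whose integral is $M_{\ell,\ell}^F(\ell)^\ell$. If this last quantity is finite, then every $M_{\ell,\ell}^F(n)$ is finite, and dominated convergence gives $M_{\ell,\ell}^F(n)=o(n)$. This proves necessity. As observed in [14],

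$$M_{\ell,\ell}^F(\ell)^\ell\le\mathbb E[X_1\cdots X_\ell]=\mathbb E[X]^\ell,$$

so finiteness is automatic when $\mathbb E[X]<\infty$.

Conversely, let $h(n)=o(n)$ and $A=\sup_{n\ge\ell}h(n)/n$. Choose integers $\ell-1=n_0<n_1<\cdots$ such that $h(n)\le A2^{-i}n$ for all $n>n_i$. Let $X=Q(U)$, where

$$Q(v)=e\ell A\sum_{i\ge0}2^{-i}n_{i+1}\mathbf 1[v\le1/n_{i+1}].$$

Then $Q$ is non-increasing and $\mathbb E[X]=2e\ell A<\infty$. For $u\le1/n$,

$$\mathbb P[U_{\ell:n}\le u]\ge\binom n\ell u^\ell(1-u)^{n-\ell}\ge\frac1e\Big(\frac{nu}\ell\Big)^\ell .$$

For $n_i<n\le n_{i+1}$, take $u=1/n_{i+1}$ and keep only the $i$-th term of $Q$. This gives

$$M_{\ell,\ell}^F(n)\ge e\ell A2^{-i}n_{i+1}\cdot\frac{n}{e\ell\, n_{i+1}}\ge h(n).\qquad\square$$

### A.5 Proof of Lemma 4

If $g_\ell(n)>x$, Markov's inequality gives $\rho\le\mathbb P[Z_\ell(n)>x]\le n\bar F(x)/\ell$. Hence $\bar F(x)\ge\rho s(x)$, and so $\mathbb E[X]\ge\rho I(g)$. In particular, $B<\infty$ by (4).

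Let $u_n=\mathbb P[X\ge G(n)]$ and $\lambda_j=\min_{n\in D_j}nu_n$, and let $n_j\in D_j$ attain this minimum. Since $\bar F(x)\ge u_n$ for $x<G(n)$,

$$\mathbb E[X]\ge\sum_n\big(G(n)-G(n-1)\big)u_n\ge\sum_j\beta_j\lambda_j. \tag{8}$$

We bound $\sum_je^{-(1+1/R)\lambda_j}$ by a last-exit argument of the kind used for transient random walks. Put $N_j=n_j+\lfloor n_j/R\rfloor$ and $K=2+\lceil\log_2R\rceil$, so that $2\le K\le3R$. Define the events

$$A_j=\Big\{\max_{i\le N_j}X_i<G(n_j)\Big\},\qquad E_j=\Big\{\max_{1\le i\le n}X_{N_j+i}\ge G(n)\text{ for all }n\ge1\Big\}.$$

They depend on disjoint sets of samples, so $A_j$ and $E_j$ are independent. On $\mathcal E_g$ we have $Z_1(n)\ge G(n)$ for all $n$. Since the shifted sequence has the same law as the original one, $\mathbb P[E_j]\ge\rho$.

If $k\ge j+K$, then $n_k/R\ge2^{j+2}$, and so $\lfloor n_k/R\rfloor\ge2^{j+2}>N_j$. Thus $N_j+n_k\le N_k$. On $E_j$, one of the samples $X_{N_j+1},\dots,X_{N_j+n_k}$ is at least $G(n_k)$, so $A_k$ fails. Consequently at most $K$ of the events $A_j\cap E_j$ occur on any sample path. Taking expectations gives

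$$\sum_j\mathbb P[A_j]\le K/\rho. \tag{9}$$

Suppose that $\lambda_j\le2^{j/2-1}$. Then $w=u_{n_j}=\lambda_j/n_j$ satisfies $w\le1/2$ and $n_jw^2\le1/4$. Using $\log(1-w)\ge-w-w^2$ and $N_j\le(1+1/R)n_j$, we get

$$\mathbb P[A_j]=(1-w)^{N_j}\ge e^{-(1+1/R)(\lambda_j+1/4)}\ge\tfrac12e^{-(1+1/R)\lambda_j}.$$

For the remaining indices, $e^{-(1+1/R)\lambda_j}\le\exp(-2^{j/2-1})$, and $\sum_{j\ge0}\exp(-2^{j/2-1})<2$. Together with (9), this yields

$$\sum_je^{-(1+1/R)\lambda_j}\le\frac{2K}\rho+2\le\frac{3K}\rho\le\frac{9R}\rho .$$

Apply Lemma 6(a) with $a_j=(1+1/R)\lambda_j$, and then use (8). $\square$

### A.6 Proof of Lemma 5

Put $\theta=\log(1+R)$, so that $1-e^{-\theta}=(1+1/R)^{-1}$.

*Step 1: a bound uniform in $n$ and $\ell$.* For $t,k,\lambda>0$, let $w=(1+1/R)(\lambda+\theta k)/t$. We claim that

$$\mathbb P\big[U_{\ell:n}>w\text{ for some }n\ge t\text{ and some }\ell\le\min(n,kn/t)\big]\le e^{-\lambda}. \tag{10}$$

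This is trivial if $w\ge1$. Otherwise, let $S_n$ count the $i\le n$ with $U_i\le w$, and put

$$W_n=\exp\big(-\theta S_n+nw(1-e^{-\theta})\big)=\exp\big(-\theta S_n+n(\lambda+\theta k)/t\big).$$

Since $\mathbb E[e^{-\theta\mathbf 1[U\le w]}]=1-w(1-e^{-\theta})\le e^{-w(1-e^{-\theta})}$, this is a non-negative supermartingale with $W_0=1$. On the event in (10), some $n\ge t$ has $S_n<kn/t$, and hence $W_n\ge e^{\lambda}$. Ville's inequality [16] states that such a supermartingale ever reaches a level $y>0$ with probability at most $1/y$. This proves (10).

*Step 2: dividing the failure probability.* For each $j$ with $\beta_j>0$, let $T_j=\{2^j(1+i/R):i=0,\dots,R-1\}$. For $t\in T_j$ and each integer $k\ge1$, set

$$\lambda(t,k)=\log\frac B{\beta_j}+\log\frac R\delta+k,\qquad w(t,k)=\Big(1+\frac1R\Big)\frac{\lambda(t,k)+\theta k}{t}.$$

Then

$$\sum_{j,t,k}e^{-\lambda(t,k)}=\sum_j\frac{\beta_j}B\cdot R\cdot\frac\delta R\cdot\frac1{e-1}\le\delta .$$

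So there is an event $\mathcal G$ of probability at least $1-\delta$ on which none of the corresponding events in (10) occurs.

*Step 3: the profile.* Let $0\le x<\sup_nG(n)$, and let $j$ be the index with $m(x)\in D_j$. Then $\beta_j>0$, because $G$ jumps at $m(x)$. Let $t(x)$ be the largest element of $T_j$ not exceeding $m(x)$, and let $k(x)=\lceil m(x)s(x)\rceil$. By the spacing of $T_j$ and by (4),

$$t(x)\le m(x)\le(1+1/R)\,t(x),\qquad k(x)\le2m(x)s(x).$$

Set $u(x)=w(t(x),k(x))$, and $u(x)=0$ for $x\ge\sup_nG(n)$. For $x<\sup_nG(n)$,

$$u(x)\le\Big(1+\frac1R\Big)^2\Big(\frac{\log(B/\beta_j)+\log(R/\delta)}{m(x)}+2(1+\theta)s(x)\Big).$$

Integrating with (4) gives

$$\int_0^\infty u\le\Big(1+\frac1R\Big)^2\Big(H(g)+B\log\frac R\delta+2(1+\theta)I(g)\Big).$$

We have $B\le I(g)$ and $\log R+2+2\log(1+R)\le3\log(4R)$. By Proposition 1, the layered distribution with profile $u$ satisfies the stated bound on the mean.

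*Step 4: the target is met.* Let $x<g_\ell(n)$. Then $n\ge m(x)\ge t(x)$, and

$$\ell\le s(x)\,n\le k(x)\,n/m(x)\le k(x)\,n/t(x).$$

So on $\mathcal G$ we have $U_{\ell:n}\le u(x)$ for every pair $(\ell,n)$ and every $x<g_\ell(n)$. Proposition 1 now gives $\mathcal G\subseteq\mathcal E_g$. $\square$

### A.7 Proof of Theorem 2

Put $r=q/p$. Replacing $X$ by $X^p$ and $g$ by $g^p$, we may assume that $p=1$ and $q=r$.

Condition 1 is necessary by Theorem 1(b) with $L=\lfloor r\rfloor+1$. Condition 2 is necessary by Proposition 3.

For sufficiency, we choose a non-negative, non-increasing, integrable function on $(0,1)$ for each of three groups of ranks.

- *Ranks $\ell>r$.* Let $s$ be formed from the entries of $g$ with $\ell>r$. It is integrable by (3) and condition 1. By Proposition 1, the function $Q_1=2^{1/r}Q_s$ satisfies $\mathbb E[Q_1(U_{\ell:n})^r]\ge g_\ell(n)^r$ for these ranks.
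- *Rank $\ell=r$.* If $r$ is an integer, let $Q_2$ be the function built in Appendix A.4 for $h=g_r$. Otherwise let $Q_2=0$.
- *Ranks $\ell<r$.* Let $k=\lceil r\rceil-1<r$ and $Q_3(v)=v^{-k/r}$. The density of $U_{\ell:n}$ has order $v^{\ell-1}$ near zero, so $\mathbb E[Q_3(U_{\ell:n})^r]=\infty$ for $1\le\ell\le k$.

Let $X_i=(Q_1+Q_2+Q_3)(U_i)$. The mean is finite, and $Z_\ell(n)=(Q_1+Q_2+Q_3)(U_{\ell:n})$ dominates each of its three summands. Hence every requirement is met. $\square$

### A.8 Proof of Theorem 3

The lower bounds in (a), (b) and (d) follow from Theorem 1(b) and (3). The lower bound in (c) follows from Theorem 1(a). For each upper bound, we may assume that its right side is finite.

**Upper bound in (a).** Take $X=2Q_s(U)$ and apply Proposition 1.

**Upper bound in (b).** By (a), we may assume that $L\ge20$, so that $\varepsilon=\sqrt{6(\log L)/L}\le1$. Take the profile $u=(1+\varepsilon)s$. Then $Z_\ell(n)\ge g_\ell(n)$ unless $U_{\ell:n}>(1+\varepsilon)\ell/n$. For $\ell\ge L$, Chernoff's bound shows that the latter event has probability at most

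$$\big((1+\varepsilon)e^{-\varepsilon}\big)^\ell\le e^{-\varepsilon^2L/6}=1/L.$$

Multiplying the samples by $L/(L-1)$ meets the target in expectation, with mean at most $(1+\varepsilon)\frac{L}{L-1}I(g)$.

**Upper bound in (c).** Write $S=\sum_{n\ge\ell}h(n)/(n(n-1))$ and $\pi(y)=\mathbb P[\mathrm{Poisson}(y)\ge\ell]$. The ratio $y/\pi(y)$ tends to infinity as $y\to0$ and as $y\to\infty$, so it has a minimizer $\lambda$. We claim that

$$\mathbb P\Big[U_{\ell:m}\le\frac\lambda{m-1}\Big]\ge\pi(\lambda)\qquad\text{for all }m\ge\ell. \tag{11}$$

We may assume that $w=\lambda/(m-1)<1$. For $\ell=2$, the complementary probability is

$$(1-w)^{m-1}\big(1+(m-1)w\big)\le e^{-\lambda}(1+\lambda)=1-\pi(\lambda).$$

For $\ell\ge3$, the first-order condition $\pi(\lambda)=\lambda\pi'(\lambda)$ reads

$$\ell=\sum_{i\ge0}\frac{\lambda^i\,\ell!}{(\ell+i)!}.$$

If $\lambda\le\ell$, the right side would be at most

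$$1+\frac\ell{\ell+1}\sum_{i\ge0}\Big(\frac\ell{\ell+2}\Big)^i=1+\frac{\ell(\ell+2)}{2(\ell+1)}<\ell.$$

Hence $\lambda>\ell$. Hoeffding [8, Theorem 4] proved that a sum $Y$ of $N$ independent Bernoulli variables with $\mathbb E[Y]=\lambda$ satisfies $\mathbb P[Y\le c]\le\mathbb P[\mathrm{Bin}(N,\lambda/N)\le c]$ for integers $0\le c\le\lambda-1$. Apply this with $c=\ell-1$ to $m$ variables of mean $\lambda/m$ and $N-m$ variables of mean zero, and let $N\to\infty$. We obtain the comparison $\mathbb P[\mathrm{Bin}(m,\lambda/m)\ge\ell]\ge\pi(\lambda)$ (see also [1]), which implies (11).

Now take $u(x)=\lambda/(m(x)-1)$ for $x<\sup h$, and $u(x)=0$ otherwise. With $h(\ell-1)=0$,

$$\int_0^\infty u=\lambda\sum_{m\ge\ell}\frac{h(m)-h(m-1)}{m-1}=\lambda S.$$

For $x<h(n)$ we have $\ell\le m(x)\le n$, and so $U_{\ell:n}\le U_{\ell:m(x)}$. Proposition 1 and (11) give $M_\ell^F(n)\ge\pi(\lambda)h(n)$. Dividing the samples by $\pi(\lambda)$ shows that $\mu(g)\le c_\ell S$.

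**Optimality in (c).** If $h=M_\ell^F$ for some $F$ with finite positive mean, then $\mu(g)\le\mathbb E[X]=(\ell-1)S$ by Theorem 1(a). So the lower constant is attained.

For the upper constant, take $h(n)=\mathbf 1[n\ge N]$ with $N\ge\ell$, which is the single-pair problem of [13]. Then $S=1/(N-1)$, and every admissible $F$ satisfies

$$1\le M_\ell^F(N)\le N\gamma_N\,\mathbb E[X],\qquad\text{where }\gamma_N=\sup_{0<y\le N}\frac{\mathbb P[\mathrm{Bin}(N,y/N)\ge\ell]}{y}.$$

The ratio in the supremum is at most $\min(y/2,1/y)$, and it converges to $\pi(y)/y$ uniformly on compact subsets of $(0,\infty)$. Hence $\gamma_N\to1/c_\ell$, and $\liminf_N\mu(g)/S\ge c_\ell$.

**Upper bound in (d).** Let $F$ be the law of $2Q_{2s}(U)$, whose mean is at most $4I(g)$. Fix a pair with $g_\ell(n)>0$. Then $\mathbb P[X\ge2g_\ell(n)]\ge\min(1,2\ell/n)$. If this probability is one, the requirement is met. Otherwise, the number $N$ of $i\le n$ with $X_i\ge2g_\ell(n)$ has mean $y\ge2\ell$. By pairwise independence its variance is at most $y$, so Chebyshev's inequality gives

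$$\mathbb P[N\le\ell-1]\le\frac y{(y/2+1)^2}\le\frac12 .$$

Thus $\mathbb E[Z_\ell(n)]\ge g_\ell(n)$. $\square$

### A.9 Proof of Theorem 4

By (4) and Lemma 6(b), statement 3 is equivalent to $I+H<\infty$. Statement 1 clearly implies statement 2.

Assume statement 2. By countable subadditivity, its inequalities hold with positive probability for some deterministic $c$ and $n_0$. The samples $X_i/c+G(n_0)$ then have finite mean and satisfy $\mathbb P[\mathcal E_g]>0$. Lemma 4 gives $I+H<\infty$.

Assume that $I+H<\infty$. Lemma 5 gives an $F$ with finite mean and $\mathbb P[\mathcal E_g]\ge1/2$. The event in statement 1 contains $\mathcal E_g$ and is invariant under permutations of finitely many samples. By the Hewitt–Savage law [7], every such event for an i.i.d. sequence has probability zero or one. So it has probability one.

For the quantitative bounds, Lemma 4 with $\rho=1/2$ and Lemma 5 with $\delta=1/2$ give, for every integer $R\ge1$,

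$$I\le2\nu(g),\qquad H\le\Big(1+\frac1R\Big)\nu(g)+I\log(18R),$$

$$\nu(g)\le\Big(1+\frac1R\Big)^2\big(H+I\log2+3I\log(4R)\big).$$

For $R=1$, these yield $I+H\le(4+2\log18)\,\nu(g)\le10\,\nu(g)$ and $\nu(g)\le4H+20I$. When $I+H<\infty$, they also yield

$$H-\frac HR-I\log(18R)\le\nu(g)\le H+\frac{3H}R+16I\log(4R).$$

Taking $R=\lceil1+H/I\rceil$ proves the last claim. $\square$

### A.10 Proofs of Corollaries 2 and 3

**Corollary 2.** For the target of Proposition 2 we have $G=h$. The first two claims follow from that proposition and Theorem 4.

For the last claim, put $\kappa_j=\ell_{2^j}$. By (6) and regularity, $I(g)=\Theta(\sum_j\beta_j\kappa_j)$. We must decide when $I(g)<\infty$ forces $H(g)<\infty$.

If $\ell_n=\Omega(\log\log n)$, then $\kappa_j=\Omega(\log(j+2))$. When $I(g)<\infty$, Lemma 6(a) with $a_j=2\log(j+2)$ and $V=1$ gives $H(g)=O(\sum_j\beta_j\kappa_j)<\infty$.

Otherwise $\liminf_j\kappa_j/\log j=0$, since $\ell_n$ is non-decreasing. Choose integers $j_i\ge3$ with $j_{i+1}\ge2j_i$ and $\kappa_{j_i}\le2^{-i}\log j_i$. Set

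$$\beta_0=1,\qquad\beta_j=\frac1{j_i\log j_i}\quad\text{for }j_i/2<j\le j_i,$$

and $\beta_j=0$ for all other $j$. These weights come from the rate $h(n)=\sum_{j:\,2^j\le n}2^j\beta_j$. The $i$-th block contributes at most $2^{-i}$ to $\sum_j\beta_j\kappa_j$, and at least $1/2$ to $\sum_j\beta_j\log(2+1/\beta_j)$. So $I(g)<\infty$, while $H(g)=\infty$ by Lemma 6(b). $\square$

**Corollary 3.** Part (a) is Theorem 4 applied to the samples $\Phi(X_i)$.

For (b), if $M_\ell^F(n)\ge c\,g_\ell(n)$, then Jensen's inequality gives $\mathbb E[\Phi(Z_\ell(n))]\ge\Phi(c\,g_\ell(n))$. Hence $I(\Phi(cg))\le2\sqrt2\,\mathbb E[\Phi(X)]$ by Theorem 3(a). Conversely, apply Proposition 1 to the target $\Phi(c'g)$ and transform the samples by $\Phi^{-1}$. Then $\mathbb E[\Phi(X)]<\infty$ and $\mathbb P[Z_\ell(n)\ge c'g_\ell(n)]\ge1/2$, so we may take $c=c'/2$. $\square$

### A.11 Auxiliary Lemma

Let $\varphi(y)=y\log(2+1/y)$, with $\varphi(0)=0$.

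**Lemma 6.** *Let $g$ be a target with $B<\infty$.*

*(a) If $a_j\ge0$ and $\sum_je^{-a_j}\le V<\infty$, then $H(g)\le\sum_j\beta_ja_j+B\log V$.*

*(b) The quantities $H(g)$, $\sum_j\varphi(\beta_j)$ and $\sum_n\varphi(G(n)/n)/n$ are all finite or all infinite.*

*Proof.* Part (a) is Gibbs' inequality. For $\beta_j>0$, apply $\log y\le y-1$ to $y=Be^{-a_j}/(V\beta_j)$. This gives

$$\beta_j\log\frac B{\beta_j}\le\beta_ja_j+\beta_j\log V+\frac{Be^{-a_j}}V-\beta_j,$$

and summing over $j$ proves the claim.

For (b), the difference $\log(2+1/\beta_j)-\log(B/\beta_j)=\log((1+2\beta_j)/B)$ is bounded in $j$. So the first two quantities are finite together.

The function $\varphi$ is increasing and concave with $\varphi(0)=0$, and hence subadditive. It also satisfies $\varphi(yz)\le y\varphi(z)+z\varphi(y)$, because $2+1/(yz)\le(2+1/y)(2+1/z)$. Put $b_j=2^{-j}G(2^{j+1}-1)$. From Definition 2,

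$$\beta_j\le b_j\le\sum_{i\le j}2^{1+i-j}\beta_i .$$

Therefore

$$\sum_j\varphi(\beta_j)\le\sum_j\varphi(b_j)\le\sum_{i\ge0}\sum_{d\ge0}\varphi(2^{1-d}\beta_i)\le4\sum_i\varphi(\beta_i)+B\sum_{d\ge0}\varphi(2^{1-d}),$$

and the sum over $d$ on the right is finite. So $\sum_j\varphi(\beta_j)$ and $\sum_j\varphi(b_j)$ are finite together.

Finally, for $j\ge1$ and $n\in D_j$ we have $b_{j-1}/4\le G(n)/n\le b_j$, and $1/2\le\sum_{n\in D_j}1/n\le1$. Since $\varphi(y/4)\ge\varphi(y)/4$,

$$\frac{\varphi(b_{j-1})}8\le\sum_{n\in D_j}\frac{\varphi(G(n)/n)}n\le\varphi(b_j).$$

Summing over $j$ completes the proof. $\square$
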